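# The Cost of Underestimating the Lipschitz Constant in a Nonmonotone WYL Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonmonotone line search of Wei, Yang and Qin for the WYL conjugate gradient method starts from the step $\theta\|g_k\|^2/(L_k\|d_k\|^2)$. Here $\theta<1/4$, and $L_k$ is a norm estimate or a curvature estimate of the Lipschitz constant $L$. We study the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ on nonconvex functions with globally Lipschitz gradient and initial gap $\Delta$. Let $m$ be the memory, and let $N=L\Delta/\varepsilon^2$ and $K=L/L_0$ be large. The original proof yields the bound $O((m+1)K^2N)$. We show that the exact order is $(m+1)N$ for every $\theta<1$, and for every $\theta>0$ if the norm estimate is used. For the curvature estimate the range $\theta<1$ cannot be enlarged. If $N\ge24\theta K$, the exact order is $KN$ for $\theta=1$ and fixed $m$, and it is $(m+1)KN\sqrt{\min\{2^m,K\}}$ for $\theta>1$. The examples have at most three variables.

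**Key words** conjugate gradient method, nonmonotone line search, Lipschitz estimate, worst-case complexity, lower bound

Let $f:R^n\to R$ be a smooth, possibly nonconvex function with gradient $g$. For the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

We write $g_k=g(x_k)$ and $f_k=f(x_k)$. The WYL parameter [1] is

$$\beta_{k+1}=w_k\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad w_k=1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\,\|g_k\|}, \tag{3}$$

with $\beta_{k+1}=0$ if $g_{k+1}=0$. The nonmonotone Armijo rule [2] with memory $m\ge0$ asks that

$$f_{k+1}\le R_k+\delta\alpha_kg_k^Td_k,\qquad R_k=\max_{0\le j\le\min\{k,m\}}f_{k-j}. \tag{4}$$

Grippo and Lucidi [3] made the PRP method convergent by letting the line search also test the next direction, through an inequality of the form

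$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2. \tag{5}$$

Following work of Shi and Shen [4] on the PRP method, Wei, Yang and Qin [5] enforce formulas (4) and (5) for the WYL method by backtracking from

$$s_k=\frac{\theta}{L_k}\frac{\|g_k\|^2}{\|d_k\|^2},\tag{6}$$

with $\theta=(1-c)/2<1/4$. The number $L_k$ estimates the Lipschitz constant $L$ of $g$, starting from a guess $L_0$. They prove that $\|g_k\|\to0$ for two such estimates, and their experiments favor the one based on curvature.

No complexity bound is stated in [5], but its proof gives one. Put $K=L/L_0\ge1$ and $N=L\Delta/\varepsilon^2$, where $\Delta$ bounds $f_0-\inf f$. The proof shows that $\|d_k\|=O(K)\|g_k\|$, and this leads to $\|g_k\|\le\varepsilon$ within $O((m+1)K^2N)$ iterations. General analyses of nonmonotone searches along gradient-related directions [6,7] depend on the same ratio $\|d_k\|/\|g_k\|$. The conjugate gradient methods with complexity guarantees in [8,9] control their directions by restarts. For the projected gradient method on a compact set, Lan, Li and Xu [10] show that a running estimate built from function values costs only $O(\log K)$ extra iterations. The general lower bound of $\Omega(N)$ evaluations [11] does not involve $K$ or $m$.

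In this paper we find how far the bound and the step factor of [5] can be improved. The factor $K^2$ can be removed completely, without restarts, and $\theta$ can be raised to any number below $1$. For $\theta\ge1$ and small $\varepsilon$, the two estimates behave differently. The norm estimate keeps its guarantee, while the curvature estimate loses a factor $K$. For $\theta>1$ the memory increases this loss exponentially, until it reaches $K^{3/2}$.

Several tools come from earlier work. Recurrences such as formula (9) below go back to Al-Baali [12]. The use of short steps to shrink the direction is the idea behind Property (∗) of Gilbert and Nocedal [13]. Geometrically growing directions occur in the nonconvergence examples of Dai et al. [14] and, recently, Diao [15]. Building a slow example by interpolating prescribed iterates is the technique of Cartis, Gould and Toint [16].

## 1 Nonmonotone line search with a free step factor

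We make two assumptions. Unlike the corresponding assumption in [5], the second is imposed on the whole space.

(H1) $f(x_0)-\inf f\le\Delta$.

(H2) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

Let $0<L_0\le L$ and $y_k=g_{k+1}-g_k$. The *norm estimate* is

$$L_{k+1}=\max\Big\{L_k,\frac{\|y_k\|}{\|x_{k+1}-x_k\|}\Big\}, \tag{7}$$

and the *curvature estimate* is

$$L_{k+1}=\max\Big\{L_k,\frac{(x_{k+1}-x_k)^Ty_k}{\|x_{k+1}-x_k\|^2}\Big\}. \tag{8}$$

The square in formula (8) is missing from the definition printed in [5], but it appears in the proof of Lemma 1.1 there. We also read the memory rule of [5] in the usual bounded sense of formula (4).

**Algorithm 1**

Step 0: Fix $\delta\in(0,\frac12)$, $\rho\in(0,1)$, $c\in(\frac12,1)$, $\theta>0$, $\varepsilon>0$, an integer $m\ge0$ and one of the two estimates. Take $x_0$ and $L_0$, and put $d_0=-g_0$, $k=0$.

Step 1: Stop if $\|g_k\|\le\varepsilon$.

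Step 2: Let $\alpha_k$ be the first of $s_k,\rho s_k,\rho^2s_k,\dots$ for which the point and direction given by formulas (2) and (3) satisfy formulas (4) and (5).

Step 3: Compute $L_{k+1}$, increase $k$ by one and return to Step 1.

Let $T^*$ be the supremum of the stopping index over all dimensions and all problems satisfying (H1) and (H2). We always assume $N\ge1$. A *constant* depends only on $\delta,\rho,c,\theta$, and $A\lesssim B$ means that $A$ is at most a constant times $B$.

We use the notation

$$u_k=\frac{d_k}{\|d_k\|},\qquad t_k=\frac{\|d_k\|}{\|g_k\|^2},\qquad c_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad e_k=R_k-f_{k+1}.$$

The downward slopes at the two ends of step $k$ are

$$\sigma_k=-g_k^Tu_k=c_k/t_k,\qquad \sigma_k'=-g_{k+1}^Tu_k.$$

The accepted step has length $h_k=\alpha_k\|d_k\|$, and the first trial has length $H_k=\theta/(L_kt_k)$. Multiplying $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ by $g_{k+1}$, and also taking its squared norm, gives

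$$c_{k+1}=1+w_kt_k\sigma_k',\qquad t_{k+1}^2=w_k^2t_k^2+\frac{2c_{k+1}-1}{\|g_{k+1}\|^2}. \tag{9}$$

Replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$ and $L_0$ by $L_0/L$ only rescales the run. Thus $T^*$ depends on $L,L_0,\Delta,\varepsilon$ only through $N$ and $K$. Until the end of Section 2 we take

$$L=\varepsilon=1,\qquad \Delta=N,\qquad L_0=1/K,$$

and we fix $T\ge1$ such that $\|g_k\|>1$ for $0\le k\le T$. To bound $T^*$, it is enough to bound every such $T$. Note that $1/K\le L_k\le L_{k+1}\le1$, $c_k\ge c$ and $t_0<1$.

**Lemma 1.1** Under (H1) and (H2), the line search terminates. For either estimate and $0\le k<T$,

$$\min\{H_k,\rho\sigma_k\}\le h_k\le H_k,\qquad \delta\sigma_kh_k\le e_k\le N,\qquad e_k\gtrsim t_k^{-2}, \tag{10}$$

$$0\le w_k\le\min\{2,\tfrac12\|y_k\|^2\}\le\|y_k\|\le h_k, \tag{11}$$

$$w_kt_k\le t_{k+1}\le1+w_kt_k\le1+\min\{2t_k,\theta/L_k\}, \tag{12}$$

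$$\sigma_k'\ge\sigma_k-L_{k+1}h_k. \tag{13}$$

**Proof** By (H2),

$$f(x_k+hu_k)\le f_k-\sigma_kh+\tfrac12h^2,\qquad g(x_k+hu_k)^Tu_k\le-\sigma_k+h. \tag{14}$$

Since $\delta<1/2$ and the WYL parameter is nonnegative, every trial of length $h\le\sigma_k$ passes both tests. This gives termination and the bounds on $h_k$. Formula (4) gives $e_k\ge\delta\sigma_kh_k$ and, by induction, $R_k\le f_0$. Hence $e_k\le N$. The last part of formula (10) follows from $\sigma_k\ge c/t_k$ and $H_k\ge\theta/t_k$.

Formula (11) follows from $\|y_k\|^2\ge2\|g_k\|\|g_{k+1}\|w_k\ge2w_k$ and (H2).

The first inequality in formula (12) follows from formula (9), because $c_{k+1}>1/2$. The second is the triangle inequality in formula (2). The third uses $w_k\le2$ and $w_kt_k\le H_kt_k=\theta/L_k$.

Finally, $\sigma_k-\sigma_k'=u_k^Ty_k\le L_{k+1}h_k$ for both estimates. ∎

**Lemma 1.2** Let $S,B\subseteq\{0,\dots,T-1\}$ and $b>0$. Suppose that $f_{k+1}\le f_k$ for $k\in S$, and that $e_k\ge b$ for $k\notin S\cup B$. Then

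$$T\le(m+1)(N/b+|B|)+|S|.$$

**Proof** Walk from index $T$ down to index $0$. From $k+1$, move to $k$ if $k\in S$. Otherwise move to an index $i\in[k-m,k]$ with $f_i=R_k$. The function value never decreases along the walk, and it rises by at least $b$ when $k\notin S\cup B$. So there are at most $N/b$ moves of this last kind. A move with $k\in S$ has length $1$, and every other move has length at most $m+1$. ∎

## 2 Global complexity

**Theorem 2.1** Under (H1) and (H2), the norm estimate gives $T^*\lesssim(m+1)N$ for every $\theta>0$.

**Proof** By formulas (7) and (11), $w_k\le L_{k+1}h_k$. Put $\Lambda=\delta c/(4N)$. If $t_k\le2$ and $L_{k+1}\le\Lambda$, then formula (10) gives $h_k\le2N/(\delta c)$. Hence $w_k\le1/2$ and $t_{k+1}\le2$. By induction, $t_k\le2$ whenever $L_k\le\Lambda$.

For every $k\ge1$ we also have

$$t_k\le1+L_kh_{k-1}t_{k-1}\le1+\theta L_k/L_{k-1}.$$

Thus $t_k\le2+2\theta$, and so $e_k\gtrsim1$, outside the set $B=\{1\le k<T:L_k>\max\{\Lambda,2L_{k-1}\}\}$. Since $L_k\le1$, we have $|B|\le1+\log_2(1/\Lambda)\lesssim N$. Apply Lemma 1.2 with $S=\emptyset$. ∎

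The curvature estimate does not control $\|y_k\|$, so this argument does not apply to it. We control the slope $\sigma_k$ instead. When the slope is small, the term $-g_k$ in the direction adds about $1/t_k$ to it. The step then removes at most $\theta/t_k$, unless the estimate increases.

**Lemma 2.1** Let $\theta<1$ and $\mu=(1-\theta)/2$. For either estimate, the set $B=\{k<T:\sigma_k<\mu/2\}$ satisfies $|B|\lesssim N$.

**Proof** Put $p_0=\mu$ and $p_k=\min\{\mu,\sigma_{k-1}'\}$ for $k\ge1$. We claim that

$$\sigma_k\ge p_k+\frac{1-\mu}{t_k}. \tag{15}$$

For $k=0$ this holds because $\sigma_0=1/t_0>1$. For $k\ge1$ put $z=w_{k-1}t_{k-1}$. Formula (12) gives $0\le t_k-z\le1$, so by formula (9),

$$c_k\ge1+zp_k=1+t_kp_k-(t_k-z)p_k\ge1-\mu+t_kp_k.$$

This proves the claim. Since $L_kh_k\le\theta/t_k$ and $1-\mu-\theta=\mu$, formulas (13) and (15) give

$$p_{k+1}\ge\min\Big\{\mu,\ p_k+\frac{\mu}{t_k}-(L_{k+1}-L_k)h_k\Big\}. \tag{16}$$

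We first treat small estimates. Put $\Lambda=\delta\mu^2/(4N)$. We show by induction that

$$p_k\ge\mu-\frac{\mu L_k}{2\Lambda}\qquad\text{whenever }L_k\le\Lambda.$$

This is clear for $k=0$. If $L_{k+1}\le\Lambda$, the induction hypothesis gives $\sigma_k\ge p_k\ge\mu/2$. Formula (10) then gives $h_k\le2N/(\delta\mu)=\mu/(2\Lambda)$, and formula (16) completes the induction. Hence every $k\in B$ has $L_k>\Lambda$.

Now put $r=1+\mu/(2\theta)$ and divide the indices into the intervals

$$E_i=\{k<T:\ r^{-i-1}<L_k\le r^{-i}\},\qquad i=0,1,\dots$$

Only intervals with $r^i<1/\Lambda$ can meet $B$. Call $k\in E_i$ interior if $k-1$ and $k+1$ also belong to $E_i$. For such $k$,

$$(L_{k+1}-L_k)h_k\le\frac{(r-1)\theta}{t_k}=\frac{\mu}{2t_k},\qquad t_k\le1+\frac{\theta}{L_{k-1}}\le2r^{i+1}.$$

Therefore

$$p_{k+1}\ge\min\Big\{\mu,\ p_k+\frac{\mu}{4r^{i+1}}\Big\}. \tag{17}$$

Let $k$ be the first interior index of $E_i$ that belongs to $B$, if there is one. Then $1/t_k\le\sigma_k/c<\mu$. Since $r\theta<1$, formula (13) gives $\sigma_k'\ge-r\theta/t_k>-\mu$. Thus $p_{k+1}>-\mu$. By formula (17), every interior index $j\ge k+1+6r^{i+1}$ of $E_i$ has $\sigma_j\ge p_j\ge\mu/2$.

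Including the two end indices, we get $|B\cap E_i|\le6r^{i+1}+4$. Summing over $r^i<1/\Lambda$ gives $|B|\lesssim1/\Lambda\lesssim N$. ∎

**Theorem 2.2** Under (H1) and (H2), both estimates give $T^*\lesssim(m+1)N$ if $\theta<1$. In particular, this holds for the step factor of [5].

**Proof** Take $B$ and $\mu$ from Lemma 2.1. Put

$$\bar h=\min\{\rho\mu/2,\ \theta/6\},\qquad S=\{k<T:\ k\notin B,\ h_k<\bar h\}.$$

Outside $S\cup B$ we have $e_k\ge\delta\mu\bar h/2$.

Let $k\in S$. Then $h_k<\rho\sigma_k$, so $f_{k+1}\le f_k$ by formula (14), and $h_k=H_k$ by formula (10). It follows that $t_k=\theta/(L_kh_k)>6$ and

$$1+t_{k+1}\le2+t_k/6\le\tfrac12(1+t_k).$$

At every other step, $1+t_k$ at most doubles. Therefore $1\le1+t_T\le2\cdot2^{T-2|S|}$, which gives $|S|\le(T+1)/2$. Lemma 1.2 now yields

$$T\le2(m+1)\Big(\frac{2N}{\delta\mu\bar h}+|B|\Big)+1\lesssim(m+1)N.\qquad∎$$

**Remark** Theorem 2.2 cannot be obtained from an angle condition that is uniform in $L_0$. Take $f(x,y)=-x+xy$ plus the squared distance to a large disc, so that $L=3$, and start at the origin. The first trial is accepted and gives $g_1=(-1,\theta/L_0)$. By formula (9), the cosine of the angle between $d_1$ and $-g_1$ is at most $2/(\|g_1\|-1)$. This tends to zero with $L_0$.

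For a general step factor we compare the decrease of $f$ with the change of $v_k=1+t_k$. By formula (12),

$$v_0\le2,\qquad 1\le v_k\lesssim K,\qquad v_{k+1}\le2v_k. \tag{18}$$

**Lemma 2.2** For either estimate, every $\theta>0$ and every $0\le k<T$, there is a nonnegative $j\in\{k-1,k\}$ such that

$$R_j-f_{k+1}\gtrsim\frac1K\sqrt{\frac{v_{k+1}}{v_j}}.$$

**Proof** We use the inequalities $e_k\ge\delta ch_k/t_k$ and $t_{k+1}\le1+h_k^2t_k/2$ from Lemma 1.1.

If $h_k^2t_k\ge1$, then $v_{k+1}\le3h_k^2v_k$ and $e_k\gtrsim h_k/K$. So $j=k$ works.

Suppose that $h_k^2t_k<1$. Then $v_{k+1}\le3$, and it is enough to prove $R_j-f_{k+1}\gtrsim K^{-1}v_j^{-1/2}$. If $t_k\le2$, then $e_k\gtrsim1$ by formula (10), and again $j=k$ works.

If $t_k>2$, then $k\ge1$ and $h_{k-1}^2t_{k-1}\ge2(t_k-1)\ge t_k$. Hence

$$e_{k-1}\ge\delta c\,t_k^{1/2}t_{k-1}^{-3/2}.$$

When $h_k^2\le e_{k-1}$, formula (14) gives

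$$R_{k-1}-f_{k+1}\ge e_{k-1}-\tfrac12h_k^2\ge\tfrac12e_{k-1}\gtrsim K^{-1}v_{k-1}^{-1/2},$$

and we take $j=k-1$. When $h_k^2>e_{k-1}$, we have

$$e_k\gtrsim e_{k-1}^{1/2}/t_k\gtrsim t_k^{-3/4}t_{k-1}^{-3/4}\gtrsim K^{-1}v_k^{-1/2},$$

and we take $j=k$. ∎

**Theorem 2.3** Under (H1) and (H2), for either estimate and every $\theta>0$,

$$T^*\lesssim(m+1)KN\sqrt{\min\{2^m,K\}}.$$

**Proof** Walk from index $T$ down to index $0$. At $k+1$, take $j$ from Lemma 2.2 and move to an index $i\in[j-m,j]$ with $f_i=R_j$. If there are $W$ moves, then $T\le(m+2)W$. By Lemma 2.2 and formula (18), each move satisfies both

$$f_i-f_{k+1}\gtrsim K^{-3/2}\qquad\text{and}\qquad f_i-f_{k+1}\gtrsim K^{-1}2^{-m/2}\sqrt{v_{k+1}/v_i}.$$

The differences $f_i-f_{k+1}$ sum to at most $N$, so $W\lesssim K^{3/2}N$.

The product of the ratios $v_{k+1}/v_i$ is $v_T/v_0\ge1/2$. By the inequality of arithmetic and geometric means, their square roots sum to at least $W/\sqrt2$. Hence also $W\lesssim2^{m/2}KN$. ∎

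## 3 Worst-case examples

We now prove matching lower bounds. In this section $\varepsilon=1/2$, and $L$ is no longer normalized. The examples are assembled from two kinds of pieces.

Given finitely many nodes on the real line and a value at each, their *profile* $F$ is defined as follows. Between neighboring nodes it is the cubic with the given end values and zero end derivatives. Outside the extreme nodes it is constant. The profile is monotone between neighboring nodes. If two such nodes are a distance $\ell$ apart and their values differ by $V$, then $|F''|\le6V/\ell^2$ between them.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. The *bump* with center $z$, vector $v$ and radius $r$ is

$$x\mapsto\chi(\|x-z\|/r)\,v^T(x-z).$$

It equals $v^T(x-z)$ within distance $r/2$ of $z$. Its absolute value is at most $r\|v\|$, and its Hessian has norm $\lesssim\|v\|/r$.

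In both examples we prescribe the points and gradients first. We then define the values so that formula (4) holds with equality:

$$f_0=0,\qquad f_{k+1}=R_k-e_k,\qquad e_k=\delta\sigma_kh_k. \tag{19}$$

The sequence $R_k$ is nonincreasing. With $e_{-1}=0$, it follows that

$$0\le R_k-f_k\le e_{k-1},\qquad -e_k\le f_{k+1}-f_k\le e_{k-1}. \tag{20}$$

**Theorem 3.1** For either estimate and every $\theta>0$, there is a constant $C_0$ such that $T^*\gtrsim(m+1)N$ whenever $N,K\ge C_0$. One variable suffices.

**Proof** Fix a constant $G\ge2+\theta$ with $\delta(G-1)^2(1/\rho-1)>\theta$, and suppose that $L_0\le\min\{1,\theta\}$. Let $h_0\in(\rho,1]$ be the first of the numbers $\rho^j\theta G/L_0$, $j\ge0$, that is at most $1$. Put $h=\theta h_0/(G-1)$.

For an integer $M\ge1$, let $T=1+(m+1)M$ and set

$$x_0=0,\quad g_0=-G,\qquad x_k=h_0+(k-1)h,\quad g_k=-1\quad(1\le k\le T).$$

Define $f_k$ by formula (19). Let $f$ be the profile of the data $(x_k,f_k)$ plus the bumps with centers $x_k$, vectors $g_k$ and radius $h/2$. This function has the prescribed values and derivatives. By formula (20), $f'$ has Lipschitz constant at most a constant $C_1$, independent of $L_0$, $m$ and $M$.

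For $k\ge1$ we have $f_k\ge-\delta Gh_0-\delta(x_k-h_0)$. Hence, for $z\ge h_0/\rho$,

$$f(z)+\delta Gz\ge\delta(G-1)(z-h_0)-h>0.$$

So the first line search rejects all trials longer than $h_0$, and it accepts $h_0$. All the parameters $\beta_k$ vanish, and both estimates give $L_k=(G-1)/h_0$ for $k\ge1$. Each later first trial therefore has length $h$ and is accepted. Algorithm 1 visits $x_0,\dots,x_T$ without stopping.

For $k\ge2$, formula (19) gives $f_k\ge f_{\max\{1,k-m-1\}}-\delta h$. Consequently $\inf f\ge-G-M$. Take $L=C_1$, $L_0=C_1/K$, $\Delta=N/(4C_1)$ and $M=\lfloor\Delta-G\rfloor$. These choices are admissible if $C_0$ is large, and they give $T\gtrsim(m+1)N$. ∎

In the second example all gradients at the iterates have norm $1$, so $t_k=\|d_k\|$. Once the directions are long, the gradients turn around them while the curvature estimate stays unchanged. Put

$$\tau_i=2+3\cdot2^i,\qquad\text{so that}\qquad \tau_0=5,\quad \tau_{i+1}=2\tau_i-2.$$

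**Lemma 3.1** Let $J\ge4$ and $D$ be integers with $D=0$ or $8\le D\le J-4$. There are unit vectors $g_k\in R^3$ for which the directions in formulas (2) and (3) have lengths

$$(t_0,\dots,t_{J+3})=\Big(1,\sqrt2,\sqrt{4+2\sqrt2},\tau_0,\dots,\tau_J\Big),$$

followed by endless repetition of the block

$$(\tau_J)\quad\text{if }D=0,\qquad(\tau_{J-D},\tau_{J-D+1},\dots,\tau_J,\tau_J)\quad\text{if }D>0.$$

Call step $k$ *short* if $t_{k+1}<t_k$, and *full* otherwise. The vectors can be chosen so that:

(a) at a full step, $\sigma_k'=0$ and $c_{k+1}=1$;

(b) at a short step, $c_k=1$, $u_k^Ty_k=0$, $w_k\le2^{1-D}$ and $c_{k+1}=1+w_k$;

(c) some unit vector $a$ satisfies $a^Tu_k\ge1/3$ for all $k$.

**Proof** Start with $g_0=(-1,0,0)$, $g_1=(0,-1,0)$ and $g_2=(-1,1,0)/\sqrt2$. Then

$$d_0=(1,0,0),\qquad d_1=(1,1,0),\qquad d_2=(1+\sqrt2,1,0),$$

and (a) holds for $k=0,1$. For $k\ge2$, write $g_k=-\sigma_ku_k+\sqrt{1-\sigma_k^2}\,z_k$, where $z_k$ is a unit vector orthogonal to $u_k$. Put

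$$z_k(\psi)=\cos\psi\,z_k+\sin\psi\,(u_k\times z_k).$$

At a full step take $g_{k+1}=z_k(\psi)$. By formula (9), property (a) holds and

$$\sqrt{t_{k+1}^2-1}=w_kt_k=t_k-\sqrt{t_k^2-c_k^2}\,\cos\psi. \tag{21}$$

For $k=2$ the right side covers $[1,5]$, so $t_3=5$ is attainable. For $k\ge3$ we have $c_k\le2$, and the right side covers $[2,2t_k-2]$. Thus both $t_{k+1}=t_k$ and $t_{k+1}=2t_k-2$ are attainable.

A short step follows a full one, so it starts with $c_k=1$ and $t_k=\tau_J$. Take

$$g_{k+1}=-\sigma_ku_k+\sqrt{1-\sigma_k^2}\,z_k(\psi).$$

Then $u_k^Ty_k=0$, and $w_k=(1-\sigma_k^2)(1-\cos\psi)$ can take any value in $[0,1]$. Formula (9) gives

$$c_{k+1}=1+w_k,\qquad t_{k+1}^2=1+2w_k+w_k^2\tau_J^2.$$

So $t_{k+1}=\tau_{J-D}$ is attained for some $w_k\le\tau_{J-D}/\tau_J\le2^{1-D}$. This proves (b).

Let $p$ be the length of the block, and put $l=J+3$. Use these rules up to index $l+p$. The last step has $c_k=1$ and $t_k=t_{k+1}=\tau_J$, so formula (21) gives $0\le\cos\psi\le1/2$. The two choices $\pm\psi$ give gradients at distance at least $\sqrt3$ from each other. Choose the sign so that $\|g_{l+p}-g_l\|\ge1/2$.

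The pairs $(g_l,d_l)$ and $(g_{l+p},d_{l+p})$ have the same Gram matrix. Hence a rotation $Q$ of $R^3$ maps the first pair to the second. Continue the sequence by $g_{k+p}=Qg_k$ for $k\ge l$. Formulas (2) and (3) commute with rotations, so $d_{k+p}=Qd_k$, and (a) and (b) hold for all $k$.

It remains to prove (c). We have $d_{k+1}^Tu_k>0$, and the component of $d_{k+1}$ orthogonal to $u_k$ has norm at most $1$. For $k\ge2$, the angle between $u_k$ and $u_{k+1}$ is therefore at most

$$\arcsin(1/t_{k+1})\le1/(t_{k+1}-2).$$

These angles sum to at most $2/3$ between indices $2$ and $l$, and to at most $1/16$ over one block.

There is a number $\nu$ such that $\|Qz-z\|$ equals $\nu$ times the distance from $z$ to the axis of $Q$. Taking $z=g_l$ shows that $\nu\ge1/2$. Taking $z=u_l$ then shows that $u_l$ lies within distance $1/8$ of the axis. So a unit vector $a$ on the axis makes an angle less than $0.13$ with $u_l$.

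Both $u_0$ and $u_1$ make the angle $\pi/8$ with $u_2$. Thus every $u_k$ with $k\le l+p$ makes an angle with $a$ of at most

$$\pi/8+2/3+0.13<\arccos(1/3).$$

Since $Qa=a$, the same holds for all later $k$. ∎

**Theorem 3.2** Use the curvature estimate with $\theta\ge1$. There is a constant $C_0$ such that, if $K\ge C_0$ and $N\ge24\theta K$, then

$$T^*\gtrsim\begin{cases}(m+1)KN,&\theta=1,\\[2pt](m+1)KN\sqrt{\min\{2^m,K\}},&\theta>1.\end{cases}$$

Three variables suffice.

**Proof** Let $J\ge4$, to be chosen at the end, and put $\tau=\tau_J$ and $L_0=\theta/\tau$. Take $D=\min\{m-1,J-4\}$ if this number is at least $8$ and satisfies $2^{1-D}\le\theta-1$. Otherwise take $D=0$.

Apply Lemma 3.1. The block length $p$ is at most $m+1$, and $1\le c_k\le\theta$ for all $k$. Let $\eta$ be the largest of $1,\rho,\rho^2,\dots$ that does not exceed $2^{-D/2}$.

*The points and values.* Put $x_0=0$ and $x_{k+1}=x_k+h_ku_k$, where $h_k=\tau/t_k\ge1$ at a full step and $h_k=\eta\le1/16$ at a short step. Define $f_k$ by formula (19). Since $\sigma_k\le1$, we have $e_k\le h_k/2$.

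Mark the indices $k_i=J+4+ip$, $i\ge0$. The step ending at a marked index has length $\eta$ and initial slope $1/\tau$; this is also true when $D=0$. With $q=\lfloor(m+1)/p\rfloor$, formula (19) gives

$$f_{k_i}\ge f_{k_{\max\{0,i-q\}}}-\delta\eta/\tau\qquad(i\ge1).$$

The steps before $k_0$ have total length at most $3\tau$. The steps of one block have total length at most $\tau/16$. Take an integer $M\ge1$ and end the construction at $T=k_{qM}$. Then

$$T\ge pqM\ge\tfrac12(m+1)M,\qquad \min_{k\le T}f_k\ge-2\tau-M\eta/\tau. \tag{22}$$

*The function.* Put $\xi_k=a^Tx_k$. By Lemma 3.1(c), $\xi_{k+1}-\xi_k\ge h_k/3$. Let $F$ be the profile with nodes $\xi_k$ and values $f_k$, after the following changes at each short step $k$:

- give the node $\xi_{k+1}$ the value $f_{k+1}+\eta/\tau$;
- add the nodes $\xi_k+(\eta/\rho)a^Tu_k$ and $\xi_k+2$, both with the value $R_k+1/\tau$.

The added nodes lie after $\xi_{k+1}$. They lie before $\xi_{k+2}$, because $h_{k+1}\ge2^{D-1}\ge128$.

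Define $f(x)$ as $F(a^Tx)$ plus two families of bumps. At each $x_k$ that is not the end of a short step, put a large bump with vector $g_k$ and radius $1/6$. At the end $x_{k+1}$ of each short step, put a small bump with vector $y_k$ and radius $\eta$. The large bumps have centers at least $1/3$ apart, so they do not overlap. Each small bump is supported inside the large bump at $x_k$, and it vanishes together with its gradient at $x_k$.

At the end of a short step, the large bump has value $-\eta/\tau$ and gradient $g_k$. The small bump there has value $0$ and gradient $y_k$. It follows that $f(x_k)=f_k$ and $g(x_k)=g_k$ for all $k\le T$. By formula (22),

$$\inf f\ge-3\tau-M\eta/\tau. \tag{23}$$

*The Lipschitz constant.* At a short step, $\|y_k\|=\sqrt{2w_k}\le2\eta/\rho$. Hence the Hessians of all bumps are bounded by a constant. It remains to bound $F''$.

At a full step $k\ge1$ we have $h_{k-1}\le3h_k$, because $t_k\le1+2t_{k-1}\le3t_{k-1}$. Formula (20) therefore gives $|f_{k+1}-f_k|\le\frac32h_k^2$ at every full step. This bounds $F''$ on all unchanged intervals.

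Now let step $k$ be short. The preceding step has $c_{k-1}=1$ and $t_{k-1}\ge\tau/2$, so $e_{k-1}\le2/\tau$. By formulas (19) and (20), the values at $\xi_k$, at $\xi_{k+1}$ and at the first added node are all within $2/\tau$ of $R_k$. The two gaps between these nodes are $\gtrsim\eta$, while

$$1/\tau\le2^{-D}\le\eta^2/\rho^2.$$

So $F''$ is bounded by a constant on these gaps. The profile is constant between the added nodes. The remaining gap, up to $\xi_{k+2}$, has length at least $h_{k+1}/4$, and the value changes across it by $\lesssim h_{k+1}$.

Thus $g$ has Lipschitz constant at most a constant $C_1$, independent of $J$, $m$ and $M$.

*The run of Algorithm 1.* Suppose that the algorithm has reached $x_k$ with direction $d_k$ and $L_k=L_0$. Its first trial has length $H_k=\tau/t_k$. The point $x_{k+1}$ satisfies formula (4) with equality. It satisfies formula (5) because $c_{k+1}\ge1$.

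At a full step, $x_{k+1}$ is the first trial point and is accepted. The quotient in formula (8) is

$$\sigma_k/h_k=c_k/\tau\le\theta/\tau=L_0.$$

At a short step $H_k=1$, and the trials before $\eta$ have lengths $h\in[\eta/\rho,1]$. At these trial points the profile equals $R_k+1/\tau$. The large bump at $x_k$ is at least $-1/\tau$ there. The small bump vanishes because $u_k^Ty_k=0$, and no other bump reaches these points. Hence $f(x_k+hu_k)\ge R_k$, so these trials are rejected. The trial of length $\eta$ is accepted, and its quotient in formula (8) is zero.

In both cases $L_{k+1}=L_0$. By induction, the algorithm visits $x_0,\dots,x_T$, where all gradient norms are $1>\varepsilon$.

*The parameters.* Let $J$ be the largest integer with $\tau_J\le\theta K/C_1$. If $C_0$ is large, then $J\ge4$ and $\tau\gtrsim K$. Put

$$L=KL_0\ge C_1,\qquad \Delta=\frac{N\varepsilon^2}{L}=\frac{N\tau}{4\theta K}\ge6\tau,\qquad M=\Big\lfloor\frac{\Delta\tau}{2\eta}\Big\rfloor.$$

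Then (H2) holds, and (H1) follows from formula (23). By formula (22),

$$T\gtrsim(m+1)\frac{N\tau^2}{K\eta}\gtrsim(m+1)KN\,2^{D/2}.$$

This proves the case $\theta=1$. If $\theta>1$, the choice of $D$ gives $2^D\gtrsim\min\{2^m,2^J\}\gtrsim\min\{2^m,K\}$. ∎

**Remark** Adding the squared distance to a ball that contains all trial points makes the level sets of both examples bounded, and it changes only the constants. Since the gradients at the iterates in Theorem 3.2 have equal norms, that lower bound also holds when the PRP parameter replaces formula (3).

Table 1 combines the upper bounds of Section 2 with these examples.

**Table 1** Order of $T^*$ for $N,K\ge C_0$. The last two entries of the curvature column also require $N\ge24\theta K$.

| Step factor | Norm estimate (7) | Curvature estimate (8) |
|---|---|---|
| $\theta<1$ | $(m+1)N$ | $(m+1)N$ |
| $\theta=1$ | $(m+1)N$ | $KN$ for each fixed $m$ |
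| $\theta>1$ | $(m+1)N$ | $(m+1)KN\sqrt{\min\{2^m,K\}}$ |

## 4 Conclusion

Under (H1) and (H2), the method of [5] needs $O((m+1)L\Delta/\varepsilon^2)$ iterations however far $L_0$ lies below $L$. This order is attained when $N$ and $K$ are large. The guarantee holds for every step factor with the norm estimate, and exactly for $\theta<1$ with the curvature estimate. All these bounds count iterations; by formula (10), each line search uses $O(1+\log K)$ trials.

Two cases for the curvature estimate are not settled here: the exact dependence on $m$ at $\theta=1$, and the exact order for $\theta\ge1$ when $N<24\theta K$.
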